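\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\fA}{\mathscr{A}}
\newcommand{\fB}{\mathscr{B}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Splitting at the Optimal Rate:\\
One Logarithm in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a stochastic splitting method for inclusions in $\R^d$ that involve
several maximal monotone operators and one noisily observed Lipschitz monotone
operator. For this problem, Johnstone, Eckstein, Flynn and Yoo proved
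almost-sure convergence and, with different stepsizes, an $\bigO(K^{-1/4})$
bound on a squared residual after $K$ oracle calls. Later methods reach $1/K$
times a second or higher power of $\log K$. Under the same hypotheses, a single
run of our method converges almost surely and has residual $\bigO(\log K/K)$,
both in expectation and almost surely. A matching lower bound shows that this
is the optimal rate in every fixed dimension. The leading constant is linear in
the dimension. The proof shows that a multiscale proximal search has to absorb
an error only a bounded number of times, however many scales it crosses.
\end{abstract}

\section{Introduction}

Robust and adversarial learning lead to convex-concave games in which the
players carry several constraints and nonsmooth penalties, while the smooth
part of the objective can only be sampled. The optimality conditions of such a
game have the form
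\begin{equation}\label{prob}
\text{find } z\in\R^d \text{ such that } 0\in\sum_{i=1}^n A_i(z)+B(z),
\end{equation}
with each $A_i$ maximal monotone and $B$ monotone and $L$-Lipschitz. A method
\emph{fully splits} \eqref{prob} if it uses each $A_i$ only through its own
resolvents and $B$ only through evaluations.

Johnstone, Eckstein, Flynn and Yoo \cite{JEFY} introduced stochastic projective
splitting (SPS), which fully splits \eqref{prob} when the evaluations of $B$
are noisy. Their Theorem~1 gives almost-sure convergence without a rate. Their
Theorem~2 uses stepsizes tied to a horizon $K$ and bounds the expected squared
residual of a random iterate by $\bigO(K^{-1/4})$. They asked whether this rate
can be improved and what the tight lower bound is.

The power of $K$ is now understood. Recursive regularization attains $1/K$ up
to logarithmic factors, for equations \cite{CL} and for constrained problems
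\cite{Ala}. The exact rate has remained open. The known lower bound is
$\log K/K$ \cite{FSSSSW}, and we know of no upper bound for this oracle below
$\log^2K/K$, even when $d=2$, $n=0$ and $B$ is a gradient. The gap arises
because these methods cross about $\log K$ spatial scales and keep an error
from each one. Every scale must therefore be solved more accurately than the
final target.

\paragraph{Contributions}
We close the gap in every fixed dimension. Our method, \emph{tilted proximal
search} (TPS), fully splits \eqref{prob} and needs no horizon. Its iterates
converge almost surely to a solution, and the residual of \cite{JEFY} at the
current iterate is eventually
\[
\bigO\Big((n+1)\,d\,\sigma^2\,\frac{\log K}{K}\Big)
\]
in expectation and almost surely, where $\sigma^2$ is a local variance bound
(Theorem~\ref{thmMain}). Thus one run gives the conclusion of the first theorem
of \cite{JEFY} and replaces the rate in the second by the optimal one. Every
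method has a fixed problem on which its expected residual is not $o(\log K/K)$
(Theorem~\ref{thmLower}). The rate in expectation can also be attained without
knowing any problem constant (Corollary~\ref{corFree}).

The new ingredient is geometric. When the search cannot reduce its residual, it
subtracts that residual from the operator. We call this a \emph{tilt}. We
choose the place of each tilt so that monotonicity forces all later tilts to be
nearly orthogonal to it. The number of tilts is then bounded in terms of the
dimension alone.

\paragraph{Scope}
The gain is in the dependence on $K$. The earlier bounds are dimension-free,
and they remain better unless $K$ is very large compared with the dimension. We
do not claim that our dependence on $n$ and $d$ is optimal. Unlike SPS, the
method has inner loops and queries $B$ at points other than its reported
iterates.

\section{Background on Monotone Inclusions}

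\paragraph{Fundamentals}
An operator $A$ is monotone if $\langle u-u',x-x'\rangle\ge0$ whenever
$u\in A(x)$ and $u'\in A(x')$. We use the following standard facts \cite{BC}.
If $A$ is maximal monotone, its graph is closed, its zero set is closed and
convex, and for $t>0$ the resolvent $J_{tA}=(I+tA)^{-1}$ is everywhere defined
and nonexpansive. Inverses and products of maximal monotone operators are
maximal monotone, as is the normal cone map $N_Z$ of a nonempty closed convex
set. Adding an everywhere defined Lipschitz monotone map preserves maximality.
Finally, $J_{tA^{-1}}(w)=w-tJ_{A/t}(w/t)$.

\paragraph{The extended solution set}
Let $\nu=(n+1)d$ and write points of $\R^\nu$ as $q=(w_1,\dots,w_n,z)$. As in
\cite{JEFY}, we assume that \eqref{prob} has a solution. The closed convex set
\[
\cS=\Big\{q:\ w_i\in A_i(z)\text{ for all }i,\quad B(z)+\sum_{i=1}^n w_i=0\Big\}
\]
is then nonempty, and the $z$-block of each of its points solves \eqref{prob}.
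Fix a starting point $q^0$ with last block $z^0$, and let $q^*$ be its
projection onto $\cS$.

\paragraph{The approximation residual}
Fix $\tau>0$. Given $q$, put $w_{n+1}=-\sum_{i\le n}w_i$,
$x_i=J_{\tau A_i}(z+\tau w_i)$ and $y_i=w_i+(z-x_i)/\tau$. The residual of
\cite{JEFY} is
\begin{equation}\label{defO}
O(q)=\sum_{i=1}^n\|y_i-w_i\|^2+\sum_{i=1}^n\|z-x_i\|^2+\|B(z)-w_{n+1}\|^2 .
\end{equation}
It vanishes exactly on $\cS$, and it equals $\|B(z)\|^2$ when $n=0$.

\section{The Tilted Resolvent Framework}

\paragraph{Product-space operator}
Let $D>0$ satisfy $D\ge\|q^0-q^*\|$, let $Z$ be the closed ball of radius $5D$
about $z^0$, and put $\Lambda=L+\sqrt n+\tau$. Following \cite{BAC}, define
\[
\fA(q)=A_1^{-1}(w_1)\times\dots\times A_n^{-1}(w_n)\times N_Z(z),\qquad
\fB(q)=\Big(-z,\dots,-z,\ B(z)+\sum_{i=1}^n w_i\Big).
\]
The map $\fB$ is monotone and $\Lambda$-Lipschitz, and $T=\fA+\fB$ is maximal
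monotone. A point whose $z$-block is interior to $Z$ is a zero of $T$ if and
only if it lies in $\cS$. In particular, $0\in T(q^*)$.

\paragraph{Tilts}
For a point $q$, a step $t>0$ and a tilt $v\in\R^\nu$, let
\[
Y(q,t,v)=\big(q-J_{tT}(q+tv)\big)/t .
\]
This is the Yosida approximation of $T-v$. It is the unique vector $u$ with
$v+u\in T(q-tu)$. We use the following elementary inequality throughout. It
holds with any maximal monotone operator in place of $T$.

\begin{lemma}\label{lemBall}
If $v+s\in T(y)$, then $\|Y(q,t,v)\|^2\le\|s\|^2+\|q-y\|^2/t^2$.
\end{lemma}
\begin{proof}
Put $u=Y(q,t,v)$ and $e=(q-y)/t$. Monotonicity gives
$\langle u-s,e-u\rangle\ge0$, that is, $\|u-\frac12(s+e)\|\le\frac12\|s-e\|$.
Hence $\|u\|\le\frac12(\|s+e\|+\|s-e\|)\le(\|s\|^2+\|e\|^2)^{1/2}$.
\end{proof}

Set $r(q)=\|Y(q,1/\Lambda,0)\|$. Lemma~\ref{lemBall} gives
$r(q)\le\Lambda\|q-q^*\|$. The next lemma, proved in Appendix~\ref{appRes},
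shows that it suffices to make $r$ small.

\begin{lemma}\label{lemRes}
If $\|q-q^0\|\le2D$, then $O(q)\le6(1+\tau^{-2})\,r(q)^2$.
\end{lemma}

\section{Proposed Method}

\paragraph{Noise assumptions}
A query at $z$ returns $B(z)+\xi$, where
\begin{equation}\label{noise}
\E[\xi\mid\text{past}]=0,\qquad
\E[\|\xi\|^2\mid\text{past}]\le N_1+N_2\|B(z)\|^2 .
\end{equation}
This is the condition that \cite{JEFY} places on the first query of each SPS
iteration. No sample is reused at a second point. The method is given $L$, $D$
and a number $\sigma>0$ with $\sigma^2\ge N_1+N_2\max_{z\in Z}\|B(z)\|^2$.
Below, $C$ denotes an absolute constant whose value may change.

\paragraph{Estimating resolvents}
The operators are accessed only through the following routine. It is a
minibatch version of Tseng's method, described in Appendix~\ref{appEst}.

\begin{lemma}\label{lemEst}
For $t,\delta>0$ and $0<\beta\le\frac12$ there is a routine
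$\Est(q,t,v;\delta,\beta)$ that makes at most
\[
C\Big[\frac{\sigma^2}{\delta^2}
+(1+\Lambda t)\log\Big(2+\frac{D}{t\delta}\Big)\Big]\log\frac1\beta
\]
oracle calls. The number of resolvent evaluations of each $A_i$ obeys the same
bound without the term $\sigma^2/\delta^2$. If $\|q+tv-q^0\|\le3D$, then, given
the past, its output $\hat u$ satisfies $\|\hat u-Y(q,t,v)\|\le\delta$ with
probability at least $1-\beta$.
\end{lemma}

A call is \emph{accurate} if its output satisfies this last inequality.

\paragraph{Parameter choices}
Given $0<\eps\le\Lambda D$ and $0<\beta\le\frac12$, put
\begin{align*}
\lambda_\eps&=\log\frac{2\Lambda D}{\eps}, &
\lambda_\beta&=\Big\lceil\log\frac{2\nu}{\beta}\Big\rceil, &
a&=\frac{\eps}{13\sqrt\nu}, &
t_0&=\frac Da, &
\omega&=\frac1{50\sqrt{\lambda_\beta}},\\
m&=\nu\lambda_\beta, &
\ell&=\Big\lceil\frac{\log_2(\Lambda t_0)}{m}\Big\rceil, &
H&=(8000\nu)^2, &
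\delta&=\frac a{\sqrt H}, &
\beta'&=\frac{\beta}{128mH}.
\end{align*}

Algorithm~\ref{algTPS} maintains a tilt $v$ and a pair $(q,t)$, called the
\emph{root}. It aims to reduce $t$ to $1/\Lambda$ while keeping
$\|Y(q,t,v)\|\le2a$. Each round first explores smaller steps with cheap
estimates, and then examines one candidate with expensive ones.

\begin{algo}[$\mathrm{TPS}(\eps,\beta)$]\label{algTPS}
Compute $\hat u=\Est(q^0,t_0,0;\omega a,\beta')$. Let $q$ be the projection of
$q^0-t_0\hat u$ onto the ball of radius $D$ about $q^0$, and set $t=\omega t_0$
and $v=0$. While $t>1/\Lambda$, and for at most $32m$ rounds, perform the two
stages below. Then return $q$.
\begin{description}
\item[Descend.] Start a stack containing only the root. Perform the following
step $4\ell$ times. With $(q',t')$ on top of the stack, compute
$\hat u=\Est(q',16t',v;a/32,1/8)$.
\begin{itemize}
\item If $\|\hat u\|\le a$, record $(q'-16t'\hat u,\,t'/2)$. Push this pair
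unless the stack already has $\ell$ entries.
\item Otherwise record $(q',t')$. Pop it unless it is the root.
\end{itemize}
Afterwards, draw the \emph{candidate} $(q_0,t_c)$ uniformly from the $4\ell$
records.
\item[Settle.] Put $h=t_c/H$. A rejection ends the round at once and leaves
$q,t,v$ unchanged.
\begin{enumerate}
\item Compute $\hat u_0=\Est(q_0,t_c,v;a/H,\beta')$. Reject if
$\|\hat u_0\|>3a$. Set $q_1=q_0-t_c\hat u_0$.
\item For $j=1,\dots,H+1$, compute $\hat u_j=\Est(q_j,h,v;\delta,\beta')$,
reject if $\|\hat u_j\|>5a$, and set $q_{j+1}=q_j-h\hat u_j$.
\item Choose $j\in\{2,\dots,H\}$ minimizing
$\max_\pm\|\hat u_{j\pm1}-\hat u_j\|$, and put $g=\hat u_j$.
\item Replace the root by $(q_{j+1},\,h\delta/a)$. If $\|g\|\ge a/2$,
\emph{tilt}: replace $v$ by $v+g$.
\end{enumerate}
\end{description}
\end{algo}

The outer loop removes the need for a horizon and controls the rare failures of
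Algorithm~\ref{algTPS}.

\begin{algo}[Anytime TPS]\label{algAny}
Let $\eps_j=2^{-j}\Lambda D$. In epoch $k=1,2,\dots$, try $j=k,k-1,\dots,1$ in
turn. Trial $j$ computes
\[
q=\mathrm{TPS}\big(\eps_j,\ 8^{j-k}(k+1)^{-2}\big),\qquad
\hat u=\Est(q,1/\Lambda,0;\eps_j,8^{-k}).
\]
The epoch outputs the first $q$ for which $\|\hat u\|\le2\eps_j$, or $q^0$ if
there is none. Pad the epoch with unused oracle calls to its worst-case length
\eqref{epoch}, so that epochs end at nonrandom times. The iterate $q^K$ is the
latest output available after $K$ oracle calls, initially $q^0$.
\end{algo}

\section{Main Theoretical Results}

\begin{theorem}\label{thmMain}
Suppose that \eqref{prob} has a solution and that \eqref{noise} holds. Then
Algorithm~\ref{algAny} has the following properties.
\begin{enumerate}
\item[(a)] Almost surely $q^K\to q^*$. In particular, $z^K$ converges to a
solution of \eqref{prob}.
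\item[(b)] There is $K_0$, depending only on $\nu$ and $\Lambda D/\sigma$, such
that for all $K\ge K_0$,
\begin{equation}\label{rate}
\E[O(q^K)]\le C(1+\tau^{-2})\,\nu\sigma^2\,\frac{\log K}{K}.
\end{equation}
\item[(c)] Almost surely, $O(q^K)$ is at most the right side of \eqref{rate}
for all sufficiently large $K$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch}
The full proof is in Appendix~\ref{appMain}. With probability at least $1/4$,
the Descend stage either advances $\ell$ scales or finds a place where a long
proximal step leaves a residual of about $a$. Its estimates need only accuracy
proportional to $a$ and constant confidence.

In the second case, the Settle stage finds three consecutive proximal points at
which $T-v$ takes almost the same value $g$. They lie almost on a line with
direction $g$. The rest of the run stays very close to the middle point.
Monotonicity with respect to the two outer points then bounds the
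$g$-component of $T$ from both sides, so later tilts are nearly orthogonal to
$g$. It follows that there are fewer than $2\nu$ tilts and that
$\|v\|\le9\sqrt\nu\,a$. We may therefore take $a$ of order $\eps/\sqrt\nu$,
whatever the number of scales.

\paragraph{Non-asymptotic complexity}
Theorem~\ref{thmMain} follows from a bound for a single run of
Algorithm~\ref{algTPS}.

\begin{theorem}\label{thmRun}
Under the same assumptions, $\mathrm{TPS}(\eps,\beta)$ always returns a point
$q$ with $\|q-q^0\|\le2D$, and it makes at most
\begin{equation}\label{cost}
C\,\frac{\sigma^2}{\eps^2}\big(\nu\lambda_\eps+\nu^6\lambda_\beta^2\big)
+C\,\nu^4\lambda_\beta^3\lambda_\eps^2\,\frac{\Lambda D}{\eps}
\end{equation}
oracle calls. The last term alone bounds the number of resolvent evaluations of
each $A_i$. With probability at least $1-\beta$,
\begin{equation}\label{success}
r(q)\le\eps\qquad\text{and}\qquad
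\|q-J_{t_0T}(q^0)\|\le D/\sqrt{\lambda_\beta}.
\end{equation}
\end{theorem}

SPS needs to know only $L$. The extra inputs of TPS are not needed for the rate
in expectation.

\begin{corollary}\label{corFree}
There is a fully splitting method that is given a budget of $K$ oracle calls,
but none of $L,D,N_1,N_2$, and whose output satisfies
$\E[O(q)]=\bigO(\log K/K)$ on every solvable problem \eqref{prob} obeying
\eqref{noise}. The implied constant depends on the problem.
\end{corollary}

\paragraph{Optimality}
Fix $d\ge1$, $n\ge0$ and $\sigma>0$. Consider the problems in which $q^0=0$,
every $A_i$ is zero, and $B(z)=(b(z_1),0,\dots,0)$, where $b$ is nondecreasing
and $1$-Lipschitz and has a zero in $[-1,1]$. The oracle adds independent
$N(0,\sigma^2)$ noise to the first coordinate. These problems satisfy our
assumptions with $L=D=1$.

\begin{theorem}\label{thmLower}
Let $q^K$ be the output of any randomized adaptive method after $K$ oracle
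calls. The method may depend on $K$. Put $c=\sigma^2/(32(n+1))$.
\begin{enumerate}
\item[(a)] For all large $K$, $\ \sup_b\E[O(q^K)]\ge c\log K/K$.
\item[(b)] There is a single $b$ for which
$\ \limsup_{K\to\infty}K\,\E[O(q^K)]/\log K\ge c$.
\end{enumerate}
\end{theorem}

Part (a) is essentially the lower bound of \cite{FSSSSW}. Together with
Theorem~\ref{thmMain}, it shows that the minimax rate is $\Theta(\log K/K)$ for
all fixed $d$ and $n$. Part (b) shows that allowing the constant to depend on
the problem does not remove the logarithm.

\section{Related Work}

SPS \cite{JEFY} extends the double-stepsize extragradient method \cite{HIMM} to
several regularizers. Among single-loop methods, Kim and Alacaoglu \cite{KA}
obtain an anytime rate of $K^{-1/2}$ for a squared residual. They also obtain
$K^{-1}$ when one sample can be evaluated at two points and is Lipschitz in
mean square. Theorem~\ref{thmLower} rules out that rate under \eqref{noise}
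alone.

The closest results come from recursive regularization, which Allen-Zhu
\cite{AZ} introduced for convex minimization. In that setting, Foster et al.\
\cite{FSSSSW} bound the noise term of the complexity of finding a gradient of
norm $\eps$ between $\sigma^2\eps^{-2}\log(1/\eps)$ and
$\sigma^2\eps^{-2}\log^3(1/\eps)$. Chen and Luo \cite{CL} reach $\eps^{-2}$ up
to logarithms for unconstrained minimax problems, and Alacaoglu \cite{Ala} does
so with constraints; see also \cite{YL}. A squared logarithm appears among the
bounds for monotone equations compared in \cite[Table~75]{TPKO}. With $n=0$ and
$B=\nabla f$, Theorem~\ref{thmRun} matches the lower bound of \cite{FSSSSW} in
each fixed dimension.

Several of our tools are borrowed. Shrinking the proximal step geometrically is
the idea behind recursive regularization. The stack in the Descend stage adapts
the backtracking walk for noisy binary search \cite{FRPU,KK}, which yields a
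single logarithm on the line. Selecting among the states visited by such a
search appears in \cite{GP}. The routine $\Est$ combines Tseng's method
\cite{Tseng}, minibatching \cite{BMSV} and the confidence amplification of
\cite{NY}. The rank estimate for nearly orthogonal vectors is standard
\cite{Alon}, and the passage from a minimax lower bound to a single hard
instance follows the pattern of \cite{AL}. Areces, Duchi and Sommers \cite{ADS}
use random tilts to find stationary points of stochastic convex problems. Our
tilts are chosen adaptively. To our knowledge, their construction and the bound
on their number (Lemmas~\ref{lemSettle} and~\ref{lemTilts}) are new.

\section{Conclusions and Future Work}

In every fixed dimension, the optimal rate for the residual of \cite{JEFY} is
$\log K/K$, and a fully splitting method attains it while converging almost
surely. The best dependence on the dimension remains open. Our constants are
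large and we report no experiments. It would be useful to know whether a
single-loop method can exploit the same orthogonality.

\begin{thebibliography}{99}\small
\bibitem{Ala} A. Alacaoglu. How to make the gradient mapping small for
constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even
faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{Alon} N. Alon. Perturbed identity matrices have high rank: proof and
applications. Combin. Probab. Comput. 18, 2009.
\bibitem{AL} A. Antos and G. Lugosi. Strong minimax lower bounds for learning.
Machine Learning 30, 1998.
\bibitem{ADS} F. Areces, J. C. Duchi and M. Sommers. Random tilts to find
stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
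\bibitem{BMSV} R. I. Bo\c{t}, P. Mertikopoulos, M. Staudigl and P. T. Vuong.
Minibatch forward-backward-forward methods for solving stochastic variational
inequalities. Stochastic Systems 11, 2021.
\bibitem{BAC} L. M. Brice\~no-Arias and P. L. Combettes. A monotone+skew
splitting model for composite monotone inclusions in duality. SIAM J. Optim.
21, 2011.
\bibitem{CL} L. Chen and L. Luo. Near-optimal algorithms for making the
gradient small in stochastic minimax optimization. JMLR 25(387), 2024.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with
noisy information. SIAM J. Comput. 23, 1994.
\bibitem{FSSSSW} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan
and B. Woodworth. The complexity of making the gradient small in stochastic
convex optimization. COLT, 2019.
\bibitem{GP} L. Gretta and E. Price. Sharp noisy binary search with monotonic
probabilities. ICALP, 2024.
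\bibitem{HIMM} Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos.
Explore aggressively, update conservatively: stochastic extragradient methods
with variable stepsize scaling. NeurIPS, 2020.
\bibitem{JEFY} P. R. Johnstone, J. Eckstein, T. Flynn and S. Yoo. Stochastic
projective splitting: solving saddle-point problems with multiple regularizers.
arXiv:2106.13067, 2021.
\bibitem{KK} R. M. Karp and R. Kleinberg. Noisy binary search and its
applications. SODA, 2007.
\bibitem{KA} J.-H. Kim and A. Alacaoglu. Improving the last-iterate guarantees
of anytime algorithms for stochastic monotone variational inequalities.
arXiv:2609.15257, 2026.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for
maximal monotone mappings. SIAM J. Control Optim. 38, 2000.
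\bibitem{TPKO} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails:
automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{YL} T. Yoon and N. Loizou. Dual-anchor acceleration is near-optimal
for stochastic monotone root-finding. arXiv:2609.36033, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{thmMain} and \ref{thmRun}}\label{appMain}

Relative to the current tilt $v$, call a pair $(q,t)$ \emph{valid} if
$\|Y(q,t,v)\|\le2a$. Call it \emph{stalled} if it is valid and
$\|Y(q,16t,v)\|\ge31a/32$. In a round whose root has step $t$, call a record
\emph{useful} if it is stalled, or if it is valid and has step $2^{-\ell}t$.
Calls to $\Est$ with failure parameter $\beta'$ are called \emph{fine}.

\subsection{Bounding the Movement}

\begin{lemma}\label{lemMove}
The following hold whatever values $\Est$ returns. If $(q,t)$ is the root at
some time, then all later roots and all later first arguments of $\Est$ lie
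within $41at$ of $q$. The output lies within $2D$ of $q^0$, and every call
satisfies the distance hypothesis of Lemma~\ref{lemEst}.
\end{lemma}
\begin{proof}
Consider a round with root $(q,t)$. The steps on the stack are $t,t/2,\dots$,
so each record lies within $16a(t+t/2+\cdots)\le32at$ of $q$ and has step in
$[2^{-\ell}t,t]$. The points $q_1,\dots,q_{H+1}$ lie within
$3at_c+5aHh=8at_c$ of the candidate. Thus the new root and all first arguments
in this round lie within $40at$ of $q$. Whenever the root changes, its step is
multiplied by at most $H^{-3/2}\le1/100$. Summing a geometric series proves the
first claim.

The first root lies within $D$ of $q^0$, and $41a\omega t_0=41\omega D\le D$.
Hence all these points lie within $2D$ of $q^0$. After $k$ changes of root, we
have $\|v\|\le5ak$, and every step passed to $\Est$ within a round is at most
$16\cdot100^{-k}\omega t_0$. The product of these two bounds is at most $D$,
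which proves the last claim.
\end{proof}

\subsection{The Descend Stage}

\begin{lemma}\label{lemDescend}
If the root is valid, then the candidate is useful with conditional probability
at least $1/4$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the number of valid entries on the stack minus the number of
invalid ones. It starts at $1$, never exceeds $\ell$, and decreases by at most
$1$ per step. We claim that it increases by $1$ at every accurate step whose
record is not useful. Write $u=Y(q',16t',v)$ for such a step.

Suppose that $\|\hat u\|\le a$. We have $v+u\in T(q'-16t'u)$, and the recorded
point lies within $at'/2$ of $q'-16t'u$. By Lemma~\ref{lemBall},
\[
\|Y(q'-16t'\hat u,\,t'/2,\,v)\|^2\le(33a/32)^2+a^2\le4a^2,
\]
so the record is valid. Since it is not useful, its step is not $2^{-\ell}t$.
The stack therefore has fewer than $\ell$ entries, and a valid entry is pushed.

Suppose instead that $\|\hat u\|>a$. Then $\|u\|\ge31a/32$. Since the record
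$(q',t')$ is not useful, it is invalid. It is therefore not the root, and an
invalid entry is popped. This proves the claim.

Let $I$ count the inaccurate steps and $U$ the useful records. The claim gives
$\ell\ge4\ell-2(I+U)$. Since $\E I\le4\ell/8$, we obtain $\E U\ge\ell$. The
candidate is useful with probability $\E U/(4\ell)\ge1/4$.
\end{proof}

\subsection{The Settle Stage}

\begin{lemma}\label{lemSettle}
Suppose that all calls in a Settle stage are accurate. Then a valid candidate
is not rejected. If the candidate is not rejected, write $(q^+,t^+)$ and $v^+$
for the resulting root and tilt. The following hold.
\begin{enumerate}
\item[(i)] The pair $(q^+,t^+)$ is valid relative to $v^+$.
\item[(ii)] If the candidate is stalled, then a tilt occurs.
\item[(iii)] If a tilt occurs, then $a/2\le\|g\|\le5a$, and $T$ takes a value
within $\delta$ of $v^+$ at a point within $at^+$ of $q^+$.
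\item[(iv)] If a tilt occurs, $v^++s\in T(y)$ and $\|y-q^+\|\le42at^+$, then
\[
|\langle s,g\rangle|\le54\delta\|s\|+61\delta a .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_0=Y(q_0,t_c,v)$. For $j\ge1$, put
\[
u_j=Y(q_j,h,v),\qquad e_j=\hat u_j-u_j,\qquad
\bar q_j=q_j-hu_j=q_{j+1}+he_j .
\]
Then $v+u_j\in T(\bar q_j)$ and $\|e_j\|\le\delta$.

A valid candidate passes the first test. Whenever that test is passed,
$\|u_0\|\le4a$ and $q_1$ lies within $t_ca/H=ha$ of $q_0-t_cu_0$.
Lemma~\ref{lemBall} then gives $\|u_1\|^2\le17a^2$. Since
$\bar q_j-\bar q_{j+1}=h(u_{j+1}+e_j)$, monotonicity gives
$\langle u_j-u_{j+1},u_{j+1}+e_j\rangle\ge0$. Therefore
\[
\|u_j\|^2-\|u_{j+1}\|^2
\ge\|u_j-u_{j+1}\|^2-2\delta\|u_j-u_{j+1}\|
\ge\tfrac12\|u_j-u_{j+1}\|^2-2\delta^2 .
\]
Because $H\delta^2=a^2$, induction gives $\|u_j\|^2\le19a^2$ and
$\|\hat u_j\|\le5a$ for all $j\le H+1$. So no later test rejects. Summing the
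last display also gives
\[
\sum_{j=1}^H\|u_{j+1}-u_j\|^2\le38H\delta^2 .
\]
Split this sum into $H/2$ consecutive pairs. One pair sums to at most
$76\delta^2$. Both of its differences are then at most $9\delta$, and their
estimates are at most $11\delta$. From now on let $j$ be the index chosen by
the algorithm. By its minimality,
\begin{equation}\label{steady}
\|u_j-g\|\le\delta,\qquad\|u_{j\pm1}-g\|\le12\delta .
\end{equation}

We have $\|q^+-\bar q_j\|\le h\delta=at^+$. The value $v+u_j\in T(\bar q_j)$
lies within $\delta$ of $v^+$ if a tilt occurs, and within $a/2+\delta$ of
$v^+$ otherwise. This proves (iii), and (i) follows from Lemma~\ref{lemBall}.

For (ii), note that $\|\bar q_j-q_0\|\le3at_c+5ajh\le8at_c$. If the candidate
is stalled, Lemma~\ref{lemBall} with step $16t_c$ gives
$(31a/32)^2\le\|u_j\|^2+a^2/4$. Hence $\|u_j\|\ge0.8a$ and $\|g\|\ge a/2$.

For (iv), use $\bar q_{j-1}=q^++h(g+e_{j-1})$ and
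$\bar q_{j+1}=q^+-hu_{j+1}$. Since $\|y-q^+\|\le42h\delta$, \eqref{steady}
allows us to write
\[
\bar q_{j-1}-y=h(g+\zeta_-),\qquad y-\bar q_{j+1}=h(g+\zeta_+),\qquad
\|\zeta_\pm\|\le54\delta .
\]
Put $\eta_\pm=g-u_{j\pm1}$, so that $(v^++s)-(v+u_{j\pm1})=s+\eta_\pm$.
Monotonicity between $y$ and each of $\bar q_{j\pm1}$ gives
\[
\langle s+\eta_-,\,g+\zeta_-\rangle\le0\le\langle s+\eta_+,\,g+\zeta_+\rangle .
\]
Thus $|\langle s,g\rangle|\le54\delta\|s\|+12\delta(5a+54\delta)$, and
(iv) follows because $648\delta\le a$.
\end{proof}

\subsection{Counting the Tilts}

\begin{lemma}\label{lemTilts}
If all fine calls are accurate, then fewer than $2\nu$ tilts occur, and
$\|v\|\le9\sqrt\nu\,a$ throughout the run.
\end{lemma}
\begin{proof}
Suppose that at least $p$ tilts occur, where $1\le p\le2\nu$. Write $v_0=0$ and
$v_k=v_{k-1}+g_k$ for the first $p$ of them, and let $(q_k^+,t_k^+)$ be the
root created at the $k$th.

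Fix $k<l\le p$. By Lemma~\ref{lemSettle}(iii), $T$ takes a value within
$\delta$ of $v_l$ at a point within $at_l^+$ of $q_l^+$. By
Lemma~\ref{lemMove}, that point lies within $42at_k^+$ of $q_k^+$.
Lemma~\ref{lemSettle}(iv), applied to the $k$th tilt, gives
\begin{equation}\label{orth}
\begin{split}
|\langle v_l-v_k,g_k\rangle|
&\le5a\delta+54\delta(\|v_l-v_k\|+\delta)+61\delta a\\
&\le70\delta\,(a+\|v_l-v_k\|).
\end{split}
\end{equation}
This also holds trivially for $l=k$.

Let $W=\max_{0\le i<l\le p}\|v_l-v_i\|$. Telescoping gives
\[
\|v_l-v_i\|^2=\sum_{k=i+1}^l\big(\|g_k\|^2+2\langle v_l-v_k,g_k\rangle\big).
\]
Since $p\delta\le a/4000$, it follows that
\[
W^2\le25pa^2+140p\delta(a+W)\le25pa^2+a(a+W),
\]
and hence $W\le6\sqrt p\,a$.

For $k<l$, write $g_l=(v_l-v_k)-(v_{l-1}-v_k)$ and apply \eqref{orth} twice.
This gives $|\langle g_l,g_k\rangle|\le980\sqrt p\,\delta a$. Let $G$ be the
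Gram matrix of the unit vectors $g_k/\|g_k\|$. Since $\|g_k\|\ge a/2$, its
off-diagonal entries have absolute value at most
$3920\sqrt p\,\delta/a\le1/\sqrt p$. Thus $\operatorname{tr}G=p$ and
$\|G\|_F^2\le2p-1$. The Cauchy--Schwarz inequality for the nonzero eigenvalues
of $G$ gives
\[
p^2=(\operatorname{tr}G)^2\le\operatorname{rank}(G)\,\|G\|_F^2<2\nu p .
\]
So $p=2\nu$ is impossible, and fewer than $2\nu$ tilts occur. Taking $p$ to be
their total number gives $\|v\|\le6\sqrt{2\nu}\,a\le9\sqrt\nu\,a$.
\end{proof}

\subsection{Finishing the Proof of Theorem \ref{thmRun}}

\paragraph{Correctness}
There are at most $1+32m(H+2)\le64mH$ fine calls. Hence the event
$\mathcal E$ that all of them are accurate has probability at least
$1-\beta/2$.

Let $u=Y(q^0,t_0,0)$ and $\bar q=q^0-t_0u=J_{t_0T}(q^0)$. Lemma~\ref{lemBall}
with $y=q^*$ gives $\|u\|\le a$, so $\|\bar q-q^0\|\le D$. If the first call is
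accurate, the first root therefore lies within $a\omega t_0=\omega D$ of
$\bar q$, and it is valid by Lemma~\ref{lemBall}. By
Lemma~\ref{lemSettle}(i), the root remains valid as long as the fine calls are
accurate. On $\mathcal E$, Lemma~\ref{lemMove} places the output within
$42\omega D\le D/\sqrt{\lambda_\beta}$ of $\bar q$.

For $1\le k\le32m$, set $X_k=1$ if round $k$ is not executed, if a fine call
before it was inaccurate, or if its candidate is useful. Otherwise set $X_k=0$.
By Lemma~\ref{lemDescend}, each $X_k$ has conditional mean at least $1/4$. The
Azuma--Hoeffding inequality gives
\[
P\Big[\sum_kX_k\le3m\Big]\le\exp\Big(-\frac{2(5m)^2}{32m}\Big)
\le e^{-m}\le\beta/2 .
\]
On $\mathcal E$, each useful candidate either causes a tilt or divides the
root's step by at least $2^\ell$. There are fewer than $2\nu\le2m$ tilts, and
$m$ such divisions make $t\le1/\Lambda$. So if $\mathcal E$ holds and the run
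ends with $t>1/\Lambda$, then $\sum_kX_k<3m$.

With probability at least $1-\beta$, therefore, $\mathcal E$ holds and the
final root $(q,t)$ is valid with $t\le1/\Lambda$. Put $u'=Y(q,t,v)$, so that
$v+u'\in T(q-tu')$. Lemmas~\ref{lemBall} and~\ref{lemTilts} give
\[
r(q)\le\|v+u'\|+\Lambda t\|u'\|\le9\sqrt\nu\,a+4a\le\eps .
\]
This proves \eqref{success}.

\paragraph{Cost}
We sum the two terms of Lemma~\ref{lemEst} separately, using
$\log(1/\beta')\le C\lambda_\beta$. The Descend stages make at most
$128m\ell\le C(\lambda_\eps+\nu\lambda_\beta)$ calls. Each contributes
$C\sigma^2/a^2$ to the first term. Each of the at most $32m$ Settle stages
contributes $CH^2\lambda_\beta\sigma^2/a^2$, and the initial call contributes
$C\lambda_\beta^2\sigma^2/a^2$. Since $a^{-2}=169\nu\eps^{-2}$, these add up to
at most the first term of \eqref{cost}.

Every step passed to $\Est$ is at most $t_0$, and
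$1+\Lambda t_0\le C\sqrt\nu\,\Lambda D/\eps$. The product of step and accuracy
is $\omega D$ in the initial call and at least $2^{-\ell}H^{-3/2}a/\Lambda$ in
all others. Since $2^\ell\le2\Lambda t_0$, the logarithm inside the bracket in
Lemma~\ref{lemEst} is at most $C(\lambda_\eps+\lambda_\beta)$. The confidence
factors of all calls add up to at most
$C(\lambda_\eps+\nu^3\lambda_\beta^2)$. The product of these three bounds is at
most the second term of \eqref{cost}. \qed

\subsection{Finishing the Proof of Theorem \ref{thmMain}}

\paragraph{Length of the epochs}
In trial $j$ of epoch $k$ we have $\lambda_\eps\le j+1$,
$\lambda_\beta\le C(\log(\nu(k+1))+k-j)$ and
$\eps_j^{-2}=4^{j-k}\eps_k^{-2}$. Sum \eqref{cost} and the cost of the tests
over $j$. Epoch $k$ then uses at most
\begin{equation}\label{epoch}
C\,\frac{\sigma^2}{\eps_k^2}\big(\nu k+\nu^6\log^2(\nu(k+1))\big)
+C\,\nu^4\,2^kk^2\log^3(\nu(k+1))
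\end{equation}
oracle calls. Let $\bar K_k$ be the time at which it ends. Since
$\sigma^2/\eps_k^2=4^k\sigma^2/(\Lambda D)^2$, we have
$\bar K_k\le C\nu\sigma^2k/\eps_k^2$ once $k$ exceeds a threshold depending
only on $\nu$ and $\Lambda D/\sigma$.

For such $k$ and $\bar K_k\le K<\bar K_{k+1}$, it follows that
$\eps_k^2\le C\nu\sigma^2(k+1)/K$. Use this bound if $k\le\log_2K$, and
otherwise use $\eps_k^2\le\Lambda^2D^2/K^2$. In both cases,
\begin{equation}\label{epsK}
\eps_k^2\le C\nu\sigma^2\log K/K
\qquad\text{for }K\ge K_0(\nu,\Lambda D/\sigma).
\end{equation}

\paragraph{Expected residual}
Let $\hat q^k$ be the output of epoch $k$. It always lies within $2D$ of $q^0$,
so $r(\hat q^k)\le3\Lambda D$. All tests in the epoch are accurate except with
probability $k8^{-k}$.

Suppose they are accurate. An output accepted in trial $j$ then has
$r\le3\eps_j$. The same holds for the default output $q^0$, to which we assign
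$j=0$. An output with index $j<k$ requires trial $j+1$ to have violated
\eqref{success}, which has probability at most $8^{j+1-k}$. Hence
\[
\E[r(\hat q^k)^2]
\le9\eps_k^2\Big(1+\sum_{j=0}^{k-1}4^{k-j}8^{j+1-k}+k2^{-k}\Big)
\le90\eps_k^2 .
\]
Lemma~\ref{lemRes} and \eqref{epsK} now give (b).

\paragraph{Almost-sure statements}
Except with probability $(k+1)^{-2}+8^{-k}$, the first trial of epoch $k$
satisfies \eqref{success} and is accepted. By the Borel--Cantelli lemma, this
almost surely happens for all large $k$. Then $r(\hat q^k)\le\eps_k$, which
gives (c). Moreover, $\lambda_\beta\to\infty$ along these trials, so
$\hat q^k-J_{t_kT}(q^0)\to0$, where $t_k=13\sqrt\nu\,D/\eps_k\to\infty$.

Put $\bar q^k=J_{t_kT}(q^0)$. Lemma~\ref{lemBall} gives
$\|\bar q^k-q^0\|\le\|q^*-q^0\|$, and the vectors
$(q^0-\bar q^k)/t_k\in T(\bar q^k)$ tend to zero. Every cluster point of
$(\bar q^k)$ is therefore a zero of $T$ within $\|q^*-q^0\|\le D$ of $q^0$.
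Such a point lies in $\cS$, so it equals the projection $q^*$. This proves (a).
\qed

\section{Proof of Lemma \ref{lemRes}}\label{appRes}

Let $\bar q=J_{T/\Lambda}(q)=(\bar w_1,\dots,\bar w_n,\bar z)$ and
$u=\Lambda(q-\bar q)=(u_1,\dots,u_n,u_0)$. Then $u\in T(\bar q)$ and
$\|u\|=r(q)$. Since $\|\bar q-q^*\|\le\|q-q^*\|\le3D$, the point $\bar z$ is
interior to $Z$. Hence
\[
\bar w_i\in A_i(\bar z+u_i),\qquad u_0=B(\bar z)+\sum_{i=1}^n\bar w_i .
\]
Apply Lemma~\ref{lemBall} to $A_i$ with point $z$, step $\tau$ and tilt $w_i$:
\[
\|z-x_i\|^2\le\tau^2\|\bar w_i-w_i\|^2+2\|z-\bar z\|^2+2\|u_i\|^2 .
\]
Summing and using $\max\{\tau^2,2n\}\le2\Lambda^2$ gives
$\sum_{i=1}^n\|z-x_i\|^2\le2\|u\|^2+2\sum_{i=1}^n\|u_i\|^2$. The Lipschitz
continuity of $\fB$ gives $\|B(z)-w_{n+1}\|^2\le2\|u\|^2+2\|u_0\|^2$. Insert
both bounds into \eqref{defO}, using $y_i-w_i=(z-x_i)/\tau$. \qed

\section{Proof of Lemma \ref{lemEst}}\label{appEst}

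Put $c=q+tv$, $x^*=J_{tT}(c)$, $\theta=1/(4+4\Lambda t)$ and $\gamma=\theta t$.
The operator $\fA'=\fA+(\,\cdot-c)/t$ is $(1/t)$-strongly monotone, and $x^*$
is the zero of $\fA'+\fB$. Its resolvent
\[
J_{\gamma\fA'}(x)=J_{\gamma\fA/(1+\theta)}\big((x+\theta c)/(1+\theta)\big)
\]
costs one resolvent of each $A_i$ and one projection onto $Z$.

Let $\Pi$ project the $z$-block onto $Z$. Starting from $x^0=\Pi c$, iterate
\[
y^k=J_{\gamma\fA'}(x^k-\gamma f^k),\qquad
x^{k+1}=\Pi\big(y^k-\gamma(\tilde f^k-f^k)\big).
\]
Here $f^k=\fB(x^k)+e^k$ and $\tilde f^k=\fB(y^k)+\tilde e^k$ each average $b_k$
new oracle calls. All queries lie in $Z$, so both errors have conditional mean
zero and conditional second moment at most $\sigma^2/b_k$.
Lemma~\ref{lemBall} gives $\|x^0-x^*\|\le\|c-x^*\|\le\|c-q^*\|\le4D$.

Strong monotonicity yields
$\langle x^k-y^k-\gamma f^k+\gamma\fB(y^k),\,y^k-x^*\rangle
\ge\theta\|y^k-x^*\|^2$. Expanding the square and using $\Pi x^*=x^*$, we
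obtain
\begin{align*}
\|x^{k+1}-x^*\|^2\le{}&\|x^k-x^*\|^2-\|x^k-y^k\|^2-2\theta\|y^k-x^*\|^2\\
&-2\gamma\langle\tilde e^k,y^k-x^*\rangle+\gamma^2\|\tilde f^k-f^k\|^2 .
\end{align*}
The inner product has mean zero. Since $\gamma\Lambda\le1/4$, the last term is
at most $\frac3{16}\|x^k-y^k\|^2+3\gamma^2(\|e^k\|^2+\|\tilde e^k\|^2)$. Also
$2\|y^k-x^*\|^2\ge\|x^k-x^*\|^2-2\|x^k-y^k\|^2$ and $\theta\le1/4$. Thus
$V_k=\E\|x^k-x^*\|^2$ satisfies
\[
V_{k+1}\le(1-\theta)V_k+6\gamma^2\sigma^2/b_k .
\]

Let $k_*$ be the least positive integer with
$16D^2(1-\theta)^{k_*}\le t^2\delta^2/144$. Choose
$b_k=\lceil\bar b\,(1-\theta/2)^{k_*-1-k}\rceil$ with
$\bar b=1728\,\theta\sigma^2/\delta^2$. Then
\[
V_{k_*}\le\frac{t^2\delta^2}{144}
+\frac{6\gamma^2\sigma^2}{\bar b}\sum_{j\ge0}
\Big(\frac{1-\theta}{1-\theta/2}\Big)^j
\le\frac{t^2\delta^2}{144}+\frac{12\theta t^2\sigma^2}{\bar b}
=\frac{t^2\delta^2}{72}.
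\]
By Markov's inequality, $\|x^{k_*}-x^*\|>t\delta/3$ with probability at most
$1/8$. The run takes $k_*\le C(1+\Lambda t)\log(2+D/(t\delta))$ iterations and
at most $2k_*+4\bar b/\theta$ oracle calls.

Perform $R=\lceil2\log_2(1/\beta)\rceil$ such runs. Choose a result $\hat x$
that lies within $2t\delta/3$ of more than half of the results, or the first
result if there is none. Return $\hat u=(q-\hat x)/t$. The bound $1/8$ holds
conditionally on earlier runs, so at least half of the runs fail with
probability at most $2^R8^{-R/2}\le\beta$. Otherwise every successful result
qualifies as $\hat x$, and every qualifying result lies within $2t\delta/3$ of
a successful one. Then $\|\hat x-x^*\|\le t\delta$. \qed

\section{Proof of Corollary \ref{corFree}}

It suffices to consider large $K$. Put $\rho=\sqrt{\log K/K}$. For each integer
$1\le s\le\log K$, run Algorithm~\ref{algAny} for $\lfloor K/(4s^2)\rfloor$
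calls with the guesses $L=D=s$ and $\sigma=s^2$. Denote the result by $q_s$. By
Lemma~\ref{lemMove}, $\|q_s-q^0\|\le2s$ even if the guesses are wrong. For some
$s_0$ independent of $K$ they are valid upper bounds, so
$\E[O(q_{s_0})]=\bigO(\rho^2)$.

Spend at most $\lfloor K/(4s^2)\rfloor$ further calls estimating $B(z_s)$ by
the coordinatewise median of $\lceil6\log_2K\rceil$ batch means of equal size.
By \eqref{noise}, the variance at $z_s$ is $\bigO(s^2)$. Chebyshev's inequality
and the majority bound of Appendix~\ref{appEst} give a constant $M$, depending
on the problem, with the following property. Except with probability
$\bigO(K^{-2})$, the $s$th estimate has error at most $Ms^2\rho$ for every $s$.

Let $\hat O_s$ be \eqref{defO} at $q_s$ with this estimate in place of
$B(z_s)$. Return the point $q_{\hat s}$ that minimizes
$\hat O_s^{1/2}+s^3\rho$. On the event above,
$|\hat O_s^{1/2}-O(q_s)^{1/2}|\le Ms^2\rho$ for all $s$. Hence
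\[
O(q_{\hat s})^{1/2}\le O(q_{s_0})^{1/2}
+\Big(s_0^3+Ms_0^2+\max_{s\ge1}(Ms^2-s^3)\Big)\rho .
\]
Off that event, $O(q_{\hat s})=\bigO(\log^2K)$ because $O^{1/2}$ is Lipschitz.
Square and take expectations. The total number of calls is at most
$\sum_sK/(2s^2)\le K$. \qed

\section{Proof of Theorem \ref{thmLower}}

When every $A_i$ is zero, $y_i=0$. The Cauchy--Schwarz inequality then gives
$O(q)\ge b(z_1)^2/(n+1)$. It therefore suffices to bound $\E[b(z_1^K)^2]$ from
below.

\paragraph{A random instance}
Let $\gamma_0=1$ and $0<\gamma_1\le1/8$, and put $\gamma_{j+1}=\gamma_j^2$ for
$j\ge1$. Let $M_j=\lfloor\gamma_{j-1}/(4\gamma_j)\rfloor\ge2$. Draw independent
indices $\iota_j$ uniformly from $\{0,\dots,M_j-1\}$. Set $\theta_0=0$,
$\theta_j=\theta_{j-1}+4\gamma_j\iota_j$, and
\[
b=\sum_{j\ge1}\psi_j,\qquad
\psi_j(x)=\operatorname{sign}(x-\theta_j)\,
\min\{(|x-\theta_j|-\gamma_j)_+,\ \gamma_j\}.
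\]
The interval $[\theta_j-2\gamma_j,\theta_j+2\gamma_j]$ lies inside
$[\theta_{j-1}-\gamma_{j-1},\theta_{j-1}+\gamma_{j-1}]$. The sets on which the
$\psi_j$ have nonzero slope are therefore disjoint, so $b$ is nondecreasing and
$1$-Lipschitz. All $\psi_j$ vanish at $\lim_j\theta_j\in[-1,1]$, so no two of
them have opposite signs at any point. Consequently,
\begin{equation}\label{decode}
|b(x)|<\gamma_j\quad\Longrightarrow\quad|x-\theta_j|<2\gamma_j .
\end{equation}

\paragraph{An information bound}
Condition on $\iota_1,\dots,\iota_{j-1}$. By \eqref{decode}, an output with
$|b(z_1^K)|<\gamma_j$ determines $\iota_j$. Every remaining instance differs
from the fixed function $\sum_{i<j}\psi_i$ by at most
$\sum_{i\ge j}\gamma_i\le2\gamma_j$ everywhere. By the chain rule, the law of
the method's transcript on such an instance has relative entropy at most
$2K\gamma_j^2/\sigma^2$ with respect to its law on that fixed function. The
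same quantity therefore bounds the mutual information between $\iota_j$ and the
transcript. Fano's inequality, averaged over the conditioning, gives
\begin{equation}\label{fano}
P\big[|b(z_1^K)|<\gamma_j\big]
\le\frac{2K\gamma_j^2/\sigma^2+\log2}{\log M_j}.
\end{equation}

\paragraph{Conclusion}
For (a), take $j=1$ and $\gamma_1^2=\sigma^2\log K/(16K)$. The right side of
\eqref{fano} tends to $1/4$. So for large $K$, some instance has
$\E[b(z_1^K)^2]\ge\gamma_1^2/2$.

For (b), fix $\gamma_1=1/8$ and take
$K_j=\lfloor\sigma^2\log(1/\gamma_j)/(8\gamma_j^2)\rfloor$. As $j\to\infty$, we
have $\log M_j\sim\frac12\log(1/\gamma_j)$, so the right side of \eqref{fano}
at $K=K_j$ tends to $1/2$. Let $\pi_j(b)$ be the probability, on the instance
$b$, that $|b(z_1^{K_j})|\ge\gamma_j$. Since $\pi_j\le1$, the reverse Fatou
lemma gives
\[
\E\big[\limsup_j\pi_j(b)\big]\ge\limsup_j\E[\pi_j(b)]\ge\tfrac12 .
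\]
Some fixed $b$ therefore has $\limsup_j\pi_j(b)\ge1/2$. Finally,
$K_j\gamma_j^2/\log K_j\to\sigma^2/16$, which proves (b). \qed

\end{document}
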